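# A short proof of a limit theorem for the random coefficients logit model: inconsistent hypotheses and a repair under a source condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Theorem 4.3 of Rafi (2024) asserts that studentized sieve estimators of averaging functionals in the random coefficients logit model are asymptotically standard normal. This paper proves that theorem, as stated, with one application of Bessel's inequality. The proof shows that the theorem is vacuous: its lower bound on the sieve information matrix is incompatible with a growing sieve. This cannot be avoided, since the stated conclusion cannot hold for both an integrand and all its translates by constants. I also give a direct proof of root-$n$ asymptotic normality for the same point estimator under hypotheses that can be met. This second result replaces the eigenvalue bound by a positive density, a source condition and a curvature bound. It also requires Sobolev-stable sieve approximation and, for studentization, a modified variance estimator and a positive limiting variance.

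## 1 Introduction

In the random coefficients logit model, many quantities of interest are averages over the distribution of the random coefficients (RCs). Rafi (2024) estimates the square root of the RC density by sieve maximum likelihood and substitutes it into such averages. The main result there, Theorem 4.3, says that the studentized estimator is asymptotically standard normal and that its variance estimator has a finite, positive limit. The proof passes through consistency, convergence rates, bracketing entropy and a general theory of sieve inference.

This paper gives a proof of a few lines. With $J+1$ alternatives and $K_n$ orthonormal basis functions, the sieve information matrix $\mathcal I_n$ always satisfies

$$\lambda_{\min}(\mathcal I_n)\le 4(J+1)/K_n .$$

The theorem assumes both that $K_n\to\infty$ and that $\lambda_{\min}(\mathcal I_n)$ is bounded away from zero. It is therefore true, but applies to no model. Every correct proof must imply this, because the theorem is equivalent to the inconsistency of its hypotheses (Proposition 4.1).

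The statistical question behind the theorem remains, and Theorem 4.2 answers it for a restricted class of functionals. In place of the eigenvalue bound, it assumes a strictly positive RC density, a source condition on the functional and on the non-random coefficients, and a curvature bound. It also assumes that sieve approximation is stable in the Sobolev norm. The unmodified plug-in estimator is then root-$n$ asymptotically normal, and a centered, regularized variance estimator is consistent. The proof needs no chaining and no convergence rate for the RC density. An example shows that these hypotheses can hold together.

### 1.1 Related literature

The only earlier proof I know of is that of Rafi (2024), which verifies conditions from Freyberger and Masten (2019), Chen (2007) and Chen and Liao (2014). No result from these four papers is used here.

The eigenvalue bound comes from the usual trace computation for a Hilbert–Schmidt operator; see Carrasco et al. (2007). Ill-posedness of the model is also known. Building on van der Vaart (1991), Escanciano (2023) shows that the distribution function and quantiles of the RCs are irregularly identified. Ballarin et al. (2026) prove a similar decay of eigenvalues for random feature sieves. Kong et al. (2026) handle near-singularity with a penalized fixed-grid estimator and obtain normality around a pseudo-true value. I have not seen the inconsistency of Rafi's hypotheses noted before.

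The closest antecedents of Theorem 4.2 are van der Vaart (1996) and van de Geer (1997), who derive normality in mixture models from score equations. My proof borrows several other ideas:

- Perturbing the estimator within the sieve follows Shen (1997).
- The source condition is a likelihood analogue of strong identification in Bennett et al. (2023).
- Averaging the fitted and true densities is a device from Pfanzagl (1988) and van de Geer (1993).
- Discretizing mixtures through their moments follows Ghosal and van der Vaart (2001). Li et al. (2026) give much sharper entropy bounds for logistic mixtures than are needed here.
- The function $D$ in Appendix B is the gradient function of Lindsay (1983).

### 1.2 Structure of the rest of the paper

Sections 2 and 3 fix the model and the estimators. Section 4 states the results, and Section 5 summarizes their scope. Appendix A proves Rafi's theorem. Appendix B proves the repaired theorem, and Appendix C checks the example. Numbers prefixed with R refer to the version of Rafi (2024) dated January 16, 2024.

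## 2 Setup

### 2.1 The random coefficients logit model

The data are i.i.d. copies $Z_1,\dots,Z_n$ of $Z=(Y,W,X)$. The choice $Y$ lies in $\{0,\dots,J\}$, and alternative $j$ has covariates $W_j\in\mathbb R^{d_W}$ and $X_j\in\mathbb R^{d_X}$. The non-random coefficients $\alpha$ lie in a set $\mathcal A$, and the RCs $b$ lie in a set $\mathcal B$. Unmarked integrals are Lebesgue integrals over $b\in\mathcal B$. For $\int h^2=1$, put

$$\kappa(z;\alpha,b)=\frac{\exp(w_y'\alpha+x_y'b)}{\sum_{j=0}^J\exp(w_j'\alpha+x_j'b)},\qquad p_{\alpha,h}(z)=\int\kappa(z;\alpha,b)h(b)^2 .$$

The true conditional choice probability is $p_0=p_{\alpha_0,h_0}$, with $h_0\ge0$. I abbreviate $\kappa(z;\alpha,b)$ to $\kappa_\alpha$ and its gradient in $\alpha$ to $\dot\kappa_\alpha$.

Write $\nu_n$ for the sample average and $\nu_0$ for expectation over $Z$ with any estimates held fixed. Put $\mu_n=\nu_n-\nu_0$. The norms of $\mathscr L_2(\mathcal B)$, $\mathscr L_\infty(\mathcal B)$ and the Sobolev space $\mathscr W_{s,2}(\mathcal B)$ are $\|\cdot\|_2$, $\|\cdot\|_\infty$ and $\|\cdot\|_{s,2}$. A generic Euclidean or Hilbert norm is written $|\cdot|$.

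### 2.2 The averaging functional

Let $t(w,x;\alpha,b)$ be a known real function, abbreviated to $t_\alpha$, with gradient $\dot t_\alpha$ in $\alpha$. The target is

$$\tau_0=\nu_0[T_0],\qquad T_0=\int t_{\alpha_0}h_0^2 .$$

## 3 The plug-in estimator

Let $\psi_K=(\psi_{1,K},\dots,\psi_{K,K})'$ be a vector of basis functions, and set

$$\mathcal H=\{h:\|h\|_2=1,\ \|h\|_{s,2}\le C\},\qquad \mathcal H_n=\mathcal H\cap\operatorname{span}\psi_{K_n}.$$

Let $(\hat\alpha,\hat h)$ be a measurable maximizer of $\nu_n[\log p_{\alpha,h}]$ over $\mathcal A\times\mathcal H_n$. Write $\hat h=\hat\gamma'\psi_{K_n}$ and $\hat p=p_{\hat\alpha,\hat h}$. The plug-in estimator is

$$\hat\tau_n=\nu_n[\hat T],\qquad \hat T=\int t_{\hat\alpha}\hat h^2 .$$

Variance estimation uses the vectors

$$\eta_{\alpha,h}=\frac1{p_{\alpha,h}}\begin{pmatrix}\int\dot\kappa_\alpha h^2\\ 2\int\kappa_\alpha h\,\psi_{K_n}\end{pmatrix},\qquad \hat\Phi_n[t]=\nu_n\begin{pmatrix}\int\dot t_{\hat\alpha}\hat h^2\\ 2\int t_{\hat\alpha}\hat h\,\psi_{K_n}\end{pmatrix}.$$

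Let $\eta_0$ and $\hat\eta$ be the values of $\eta$ at the truth and at the estimate. The sieve information matrix (R80) is $\mathcal I_n=\nu_0[\eta_0\eta_0']$, and its estimate is $\hat{\mathcal I}_n=\nu_n[\hat\eta\hat\eta']$. The variance estimator (R18) is

$$\hat V_{\tau,n}=\nu_n\big[(\hat\lambda'\hat\eta+\hat T-\hat\tau_n)^2\big],\qquad \hat\lambda=\hat{\mathcal I}_n^{-1}\hat\Phi_n[t]. \tag{1}$$

## 4 Theoretical results

### 4.1 The theorem as stated

The first assumption collects Assumptions R2.1, R2.2 and R4.1–R4.7.

**Assumption 4.1.**

(i) $\mathcal B$ is a compact box with non-empty interior. $\mathcal A$ is compact and has $\alpha_0$ in its interior.

(ii) $\nu_0[U^8]<\infty$, where
$$U=\exp\Big(\sup_{\mathcal A}|\alpha|\sum_j|W_j|+\sup_{\mathcal B}|b|\sum_j|X_j|\Big).$$

(iii) $s>d_X/2$ is an integer and $\|h_0\|_{s,2}<C<\infty$. If $(\alpha,h)\in\mathcal A\times\mathcal H$ and $p_{\alpha,h}=p_0$ almost surely, then $\alpha=\alpha_0$ and $h^2=h_0^2$.

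(iv) The components of $\psi_K$ are orthonormal in $\mathscr L_2$. Each $g\in\mathscr W_{s,2}$ has $\mathscr L_2$ distance $O(K^{-s/d_X})$ from their span.

(v) On $\mathcal A\times\mathcal B$, $t$ is Lipschitz with a $\nu_0$-square-integrable constant, and is $\nu_0$-square-integrable at some point. It is twice continuously differentiable in $\alpha$, and the suprema of the norms of both derivatives are $\nu_0$-integrable.

The second assumption is part (i) of Rafi's Assumption C.1. Part (ii), a condition on the Hessian of the log-likelihood that does not involve $t$, is not needed.

**Assumption 4.2.** There is $c_{\mathcal I}>0$ such that $\lambda_{\min}(\mathcal I_n)\ge c_{\mathcal I}$ for every $n$.

**Theorem 4.1** (Theorem R4.3). *Let Assumptions 4.1 and 4.2 hold, with $K_n\to\infty$, $K_n/\sqrt n\to0$ and $\sqrt nK_n^{-s/d_X}\to0$. Then, for some $V_\tau\in(0,\infty)$,*

$$\frac{\sqrt n(\hat\tau_n-\tau_0)}{\sqrt{\hat V_{\tau,n}}}\xrightarrow{d}\mathcal N(0,1)\qquad\text{and}\qquad\hat V_{\tau,n}\xrightarrow{p}V_\tau. \tag{2}$$

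The proof, in Appendix A.1, shows that the hypotheses contradict each other. The next result explains why no proof can give the statement more content.

**Proposition 4.1.** *Let Assumption 4.1 hold. Whenever $\hat V_{\tau,n}$ is defined, $\hat V_{\tau,n}\ge\hat\tau_n^2$. Consequently, if (2) holds for $t$, it fails for $t+c$ for every constant $c$ with $(\tau_0+c)^2>V_\tau$.*

Adding a constant to $t$ preserves every hypothesis of Theorem R4.3. Any model satisfying those hypotheses would thus supply a counterexample, so the theorem is equivalent to their inconsistency. A useful version must change both the eigenvalue condition and the variance estimator.

### 4.2 Asymptotic normality under a source condition

It is convenient to perturb the density rather than its square root. Let $\mathbb V=\mathbb R^{d_W}\times\mathscr L_2(\mathcal B)$, with its natural inner product. Define the random functions of $b$

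$$k=\kappa_{\alpha_0}/p_0,\qquad \dot k=\dot\kappa_{\alpha_0}/p_0 .$$

The score, the information operator on $\mathbb V$ and the gradient of the functional are

$$S=\Big(\int\dot kh_0^2,\ k\Big),\qquad \mathcal Iv=\nu_0[S\langle S,v\rangle],\qquad \Phi=\Big(\nu_0\Big[\int\dot t_{\alpha_0}h_0^2\Big],\ \nu_0[t_{\alpha_0}]-\tau_0\Big).$$

**Assumption 4.3.**

(i) (Positivity) $\min_{\mathcal B}h_0>0$.

(ii) (Source condition) The range of $\mathcal I$ contains $\Phi$ and $\mathbb R^{d_W}\times\{0\}$.

(iii) (Curvature) For some $A<\infty$ and all $g\in\mathscr L_2$,
$$\Big|\nu_0\Big[\int\dot kg\cdot\int kg\Big]\Big|\le A\,\nu_0\Big[\Big(\int kg\Big)^2\Big].$$

**Assumption 4.4.** For some $A<\infty$ and all large $K$, there are maps $Q_K:\mathscr W_{s,2}\to\operatorname{span}\psi_K$ such that, for all $g\in\mathscr W_{s,2}$,

$$\|Q_Kg\|_{s,2}\le A\|g\|_{s,2},\qquad\|Q_Kg-g\|_2\le AK^{-s/d_X}\|g\|_{s,2}.$$

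Moreover, $\|Q_Kh_0-h_0\|_{s,2}\to0$.

Let $\hat V_n^*$ be the estimator (1) with $\hat\lambda$ replaced by

$$\hat\lambda^*=(\hat{\mathcal I}_n+n^{-1/2}I)^{-1}\hat\Phi_n[t-\hat\tau_n]. \tag{3}$$

Centering $t$ removes the defect in Proposition 4.1. The ridge term handles the small eigenvalues.

**Theorem 4.2.** *Let Assumptions 4.1, 4.3 and 4.4 hold, with $\sqrt nK_n^{-s/d_X}\to0$. Choose $v^*$ with $\mathcal Iv^*=\Phi$. Put $\sigma=\langle S,v^*\rangle$ and $V=\nu_0[\sigma^2]+\operatorname{Var}(T_0)<\infty$. Then*

$$\sqrt n(\hat\tau_n-\tau_0)=\sqrt n\,\mu_n[\sigma+T_0]+o_p(1)\xrightarrow{d}\mathcal N(0,V),\qquad\hat V_n^*\xrightarrow{p}V .$$

*If $V>0$, as is the case when $\Phi\ne0$, then $\sqrt n(\hat\tau_n-\tau_0)/(\hat V_n^*)^{1/2}\xrightarrow{d}\mathcal N(0,1)$.*

Theorem 4.2 places no upper bound on $K_n$, and it allows the Sobolev constraint to bind at $\hat h$.

**Remark 4.1** (Relation to the original hypotheses). Assumption 4.3 keeps three consequences that one would draw from Assumption 4.2 without noticing the contradiction. Letting $K_n\to\infty$ in Assumption 4.2 gives

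$$\nu_0[\langle S,(a,2h_0v)\rangle^2]\ge c_{\mathcal I}(|a|^2+\|v\|_2^2)\quad\text{for all }(a,v)\in\mathbb V.$$

Since $\mathcal I$ is bounded, this forces $h_0$ to be bounded away from zero, and then $\mathcal I$ to have a bounded inverse. Parts (ii) and (iii) follow.

Assumption 4.4 is an addition. Assumption 4.1(iv) does not say that the approximants obey the Sobolev constraint, although Rafi's proof uses this after (R46).

**Remark 4.2** (Scope). Assumption 4.3(iii) is automatic when $d_W=0$. Assumption 4.3(ii) is a real restriction on $t$. It implies $\nu_0[t_{\alpha_0}]-\tau_0=\nu_0[\sigma k]$, an equation of the kind that is necessary for regular estimation (van der Vaart 1991; Escanciano 2023). I do not claim that it holds for mean willingness to pay or for the other examples in Rafi (2024).

**Example 4.1.** Take $J=d_W=d_X=1$ and $W_0=X_0=0$. Let $W_1$ be uniform on $\{-1,1\}$ and independent of $X_1$, which is uniform on $[0,1]$. Set

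$$\mathcal A=[-1,1],\quad\mathcal B=[1,2],\quad\alpha_0=0,\quad h_0\equiv1,\quad s=C=2.$$

Use orthonormalized natural cubic splines with $K_n=\lceil n^{1/3}\rceil$ equally spaced knots, including the endpoints. The hypotheses of Theorem 4.2 then hold for every integrand

$$t(\alpha,b)=c\alpha+\nu_0\Big[k(b)\int kg\Big],\qquad c\in\mathbb R,\ g\in\mathscr L_2. \tag{4}$$

The functions of $b$ in (4) are dense in $\mathscr L_2$, and $V>0$ unless $t$ is constant.

## 5 Conclusion

Theorem R4.3 holds because Bessel's inequality rules out its hypotheses. The plug-in estimator is nevertheless root-$n$ asymptotically normal under the positivity, source, curvature and sieve stability conditions of Theorem 4.2, and its variance can be estimated using (3). Which welfare and demand functionals satisfy the source condition in a given design is not settled here.

## References

Adams, Robert A., and John J. F. Fournier. 2003. *Sobolev Spaces.* 2nd ed. Academic Press.

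Ballarin, Giovanni, Lukas Gonon, and Lyudmila Grigoryeva. 2026. "Statistical Inference with Ill-Conditioned Random Weight Neural Network Sieves." arXiv:2611.26410.

Bennett, Andrew, Nathan Kallus, Xiaojie Mao, Whitney Newey, Vasilis Syrgkanis, and Masatoshi Uehara. 2023. "Inference on Strongly Identified Functionals of Weakly Identified Functions." arXiv:2208.08291.

Carrasco, Marine, Jean-Pierre Florens, and Eric Renault. 2007. "Linear Inverse Problems in Structural Econometrics: Estimation Based on Spectral Decomposition and Regularization." In *Handbook of Econometrics*, vol. 6B. Elsevier.

Chen, Xiaohong. 2007. "Large Sample Sieve Estimation of Semi-Nonparametric Models." In *Handbook of Econometrics*, vol. 6B. Elsevier.

Chen, Xiaohong, and Zhipeng Liao. 2014. "Sieve M Inference on Irregular Parameters." *Journal of Econometrics* 182: 70–86.

Escanciano, Juan Carlos. 2023. "Irregular Identification of Structural Models with Nonparametric Unobserved Heterogeneity." *Journal of Econometrics* 234. arXiv:2005.08611.

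Freyberger, Joachim, and Matthew A. Masten. 2019. "A Practical Guide to Compact Infinite Dimensional Parameter Spaces." *Econometric Reviews* 38: 979–1006.

Ghosal, Subhashis, and Aad W. van der Vaart. 2001. "Entropies and Rates of Convergence for Maximum Likelihood and Bayes Estimation for Mixtures of Normal Densities." *The Annals of Statistics* 29: 1233–1263.

Kong, Lingwei, Maximilian Osterhaus, and Michael Pen. 2026. "From Dense Grids to Valid Inference: Accounting for Regularization Bias in Nonparametric Random Coefficient Models." arXiv:2607.25416.

Li, Muheng, Peize Zhang, and Xin Bing. 2026. "Nonparametric Maximum Likelihood Estimation for Mixtures of Logistic Regressions." arXiv:2611.14445.

Lindsay, Bruce G. 1983. "The Geometry of Mixture Likelihoods: A General Theory." *The Annals of Statistics* 11: 86–94.

Pfanzagl, Johann. 1988. "Consistency of Maximum Likelihood Estimators for Certain Nonparametric Families, in Particular: Mixtures." *Journal of Statistical Planning and Inference* 19: 137–158.

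Rafi, Ahnaf. 2024. "Nonparametric Inference for a Class of Functionals in the Random Coefficients Logit Model." Working paper, Northwestern University, January 16.

Shen, Xiaotong. 1997. "On Methods of Sieves and Penalization." *The Annals of Statistics* 25: 2555–2591.

Stein, Elias M. 1970. *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press.

Taylor, Michael E. 2011. *Partial Differential Equations III: Nonlinear Equations.* 2nd ed. Springer.

van de Geer, Sara. 1993. "Hellinger-Consistency of Certain Nonparametric Maximum Likelihood Estimators." *The Annals of Statistics* 21: 14–44.

van de Geer, Sara. 1997. "Asymptotic Normality in Mixture Models." *ESAIM: Probability and Statistics* 1: 17–33.

van der Vaart, Aad W. 1991. "On Differentiable Functionals." *The Annals of Statistics* 19: 178–204.

van der Vaart, Aad W. 1996. "Efficient Maximum Likelihood Estimation in Semiparametric Mixture Models." *The Annals of Statistics* 24: 862–878.

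van der Vaart, Aad W. 1998. *Asymptotic Statistics.* Cambridge University Press.

# Appendix

## A Proofs for the theorem as stated

### A.1 Proof of Theorem 4.1

The smallest eigenvalue of a symmetric matrix is at most each diagonal entry. Sum the last $K_n$ diagonal entries of $\mathcal I_n$, apply Bessel's inequality to $\kappa_{\alpha_0}h_0$, and use $\kappa^2\le\kappa$:

$$
\begin{aligned}
c_{\mathcal I}K_n\le K_n\lambda_{\min}(\mathcal I_n)
&\le4\,\nu_0\Big[p_0^{-2}\sum_{j=1}^{K_n}\Big(\int\kappa_{\alpha_0}h_0\psi_{j,K_n}\Big)^2\Big]\\
&\le4\,\nu_0\Big[p_0^{-2}\int\kappa_{\alpha_0}^2h_0^2\Big]\le4\,\nu_0[1/p_0]=4(J+1).
\end{aligned}
$$

The last equality holds because the conditional mean of $1/p_0$ given $(W,X)$ is $\sum_{y=0}^J1$. This contradicts $K_n\to\infty$. No model satisfies the hypotheses, so the theorem holds. ∎

### A.2 Proof of Proposition 4.1

Let $e=(0',\hat\gamma')'$. The definitions give $e'\hat\eta\equiv2$ and $e'\hat\Phi_n[t]=2\hat\tau_n$. Hence

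$$\nu_n[\hat\lambda'\hat\eta]=\tfrac12\hat\lambda'\hat{\mathcal I}_ne=\tfrac12e'\hat\Phi_n[t]=\hat\tau_n .$$

The expression squared in (1) therefore has sample mean $\hat\tau_n$, so $\hat V_{\tau,n}\ge\hat\tau_n^2$.

Replacing $t$ by $t+c$ leaves $\hat\tau_n-\tau_0$ unchanged. If (2) held for both integrands, the two limiting variances would coincide. The inequality just proved, applied to $t+c$, would then give $V_\tau\ge(\tau_0+c)^2$. ∎

## B Proof of Theorem 4.2

The hypotheses of Theorem 4.2 are in force throughout. The symbol $\lesssim$ hides a constant that does not depend on $n$, on the data or on the parameter value.

### B.1 Standard facts and additional lemmas

The following textbook results are used.

**(F1)** If $\xi(Z)$ is square-integrable with values in a separable Hilbert space, then $\mathbb E|\mu_n\xi|^2\le\nu_0[|\xi|^2]/n$. Hence $\mu_n\xi=O_p(n^{-1/2})$.

**(F2)** A uniformly bounded family of measurable functions, continuous in a parameter from a compact metric space, obeys the uniform law of large numbers (van der Vaart 1998, Example 19.8).

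**(F3)** On a box in $\mathbb R^q$, the space $\mathscr W_{m,2}$ embeds compactly in the continuous functions when $m>q/2$ (Adams and Fournier 2003, Theorem 6.3).

**(F4)** For an integer $s>d_X/2$,
$$\|g_1g_2\|_{s,2}\lesssim\|g_1\|_\infty\|g_2\|_{s,2}+\|g_1\|_{s,2}\|g_2\|_\infty.$$
For each $c>0$, the norm $\|1/h\|_{s,2}$ is bounded on $\{h\ge c,\ \|h\|_{s,2}\le C\}$. These are the Moser estimates (Taylor 2011, Chapter 13, Section 3), transferred to a box by the extension operator of Stein (1970, Chapter VI).

On $\mathcal A\times\mathcal B$ we have $1/\kappa\le(J+1)U$. Each derivative $\partial\kappa$ in $(\alpha,b)$ is a polynomial in the covariates and the logit probabilities. Together with $\nu_0[U^8]<\infty$, this gives

$$1/p_{\alpha,h}\lesssim U,\qquad|\partial\kappa|\lesssim U,\qquad|k|+|\dot k|+|S|\lesssim U^2,\qquad\max_{i\le n}U(Z_i)=O_p(n^{1/8}). \tag{5}$$

The bound on $\partial\kappa$ holds at every $(\alpha,b)\in\mathbb R^{d_W+d_X}$, with a constant depending on the order of the derivative. Summing over alternatives shows that

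$$\mathbb E[\kappa_\alpha/p_0\mid W,X]=1,\qquad\mathbb E[\dot\kappa_\alpha/p_0\mid W,X]=0. \tag{6}$$

Changing the sign of $\hat h$ affects neither $\hat\tau_n$ nor $\hat V_n^*$, so take $\int\hat h\ge0$. Define

$$\hat a=\hat\alpha-\alpha_0,\qquad\hat g=\hat h^2-h_0^2,\qquad\hat d=(\hat a,\hat g),\qquad\delta_n=n^{-2/5},\qquad r_n=n^{-1/2}+|\hat a| .$$

Here $o_p(r_n)$ means $r_n\,o_p(1)$. Put $u=\hat p/p_0-1$ and $\chi=u^2/(1+u)=(\hat p-p_0)^2/(\hat pp_0)$. Then

$$p_0/\hat p=1-u+\chi,\qquad(1+u/2)^2=(1+u)(1+\chi/4). \tag{7}$$

Finally, by Assumption 4.3(ii), choose $v_j\in\mathbb V$ with $\mathcal Iv_j=(e_j,0)$, where $e_j$ is the $j$th coordinate vector of $\mathbb R^{d_W}$.

**Lemma B.1** (Fit and consistency). *We have*

$$\nu_n[\chi]=O_p(\delta_n^2),\qquad\nu_n[p_0/\hat p]-1=O_p(\delta_n^2),\qquad\nu_n\big[U^2|1/\hat p-1/p_0|\big]=O_p(\delta_n),$$

*and $|\hat a|+\|\hat h-h_0\|_\infty=o_p(1)$.*

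In particular, $|\hat d|=o_p(1)$. Outside the proof of Lemma B.1, we may therefore assume that $\hat h\ge\min h_0/2$ and that the segment from $\alpha_0$ to $\hat\alpha$ is interior to $\mathcal A$.

**Lemma B.2** (Score equations). *We have*

$$\big\|\nu_n[kp_0/\hat p]-1\big\|_2=o_p(r_n),\qquad\int\nu_n[\dot kp_0/\hat p]\,\hat h^2=o_p(r_n).$$

**Lemma B.3** (Linearization). *We have $\hat a=O_p(n^{-1/2})$ and $\mathcal I\hat d=\mu_nS+o_p(n^{-1/2})$ in $\mathbb V$.*

### B.2 Deduction of Theorem 4.2

**Step 1: normality.** Since $\langle S,(0,h_0^2)\rangle=1$, we have $\nu_0[\sigma]=\langle\Phi,(0,h_0^2)\rangle=0$. By (6), the conditional mean of $\sigma$ given $(W,X)$ is constant, and hence zero. Thus $\operatorname{Var}(\sigma+T_0)=V$. Also $\Phi=\nu_0[S\sigma]$, so $\Phi\ne0$ implies $V>0$.

By Assumption 4.1(v), $\sup_{\mathcal A\times\mathcal B}|t|$ is square-integrable. A Taylor expansion in $\alpha$ gives

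$$\hat\tau_n-\tau_0=\mu_n[T_0]+\int\nu_0[t_{\alpha_0}]\hat g+\int\mu_n[t_{\alpha_0}]\hat g+\hat a'\,\nu_n\Big[\int\dot t_{\alpha_0}\hat h^2\Big]+O_p(|\hat a|^2).$$

The third term is $o_p(n^{-1/2})$ by (F1) in $\mathscr L_2$. The vector multiplying $\hat a$ converges in probability to the first component of $\Phi$. Since $\int\hat g=0$, Lemma B.3 yields

$$
\begin{aligned}
\hat\tau_n-\tau_0&=\mu_n[T_0]+\langle\Phi,\hat d\rangle+o_p(n^{-1/2}),\\
\langle\Phi,\hat d\rangle&=\langle v^*,\mathcal I\hat d\rangle=\mu_n[\sigma]+o_p(n^{-1/2}).
\end{aligned}
$$

The central limit theorem proves the first claim.

**Step 2: variance estimation.** Define the following elements of $\mathbb V$:

$$\tilde S=\frac1{\hat p}\Big(\int\dot\kappa_{\hat\alpha}\hat h^2,\ \kappa_{\hat\alpha}\Big),\qquad\tilde\Phi=\Big(\nu_n\Big[\int\dot t_{\hat\alpha}\hat h^2\Big],\ \nu_n[t_{\hat\alpha}]-\hat\tau_n\Big).$$

For $\lambda=(a,\gamma)\in\mathbb R^{d_W+K_n}$, put

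$$M\lambda=(a,\,2\hat h\,\gamma'\psi_{K_n}),\qquad\|\lambda\|_*^2=\nu_n[(\lambda'\hat\eta)^2]+n^{-1/2}|\lambda|^2 .$$

Then $|M\lambda|\lesssim|\lambda|$, $\ \lambda'\hat\eta=\langle\tilde S,M\lambda\rangle$, and $\lambda'\hat\Phi_n[t-\hat\tau_n]=\langle\tilde\Phi,M\lambda\rangle$. By (5), $|\tilde S-S|\lesssim U^4|\hat d|$, so $\nu_n[|\tilde S-S|^2]=o_p(1)$.

Call a random element $\zeta$ of $\mathbb V$ *small* if its first component is $o_p(1)$ and its second is $O_p(\delta_n)$. Since $\delta_n|\lambda|\le n^{-3/20}\|\lambda\|_*$, a small element satisfies

$$|\langle\zeta,M\lambda\rangle|\le o_p(1)\,(|a|+\|\lambda\|_*)\quad\text{uniformly in }\lambda. \tag{8}$$

The element $\tilde\Phi-\Phi$ is small, by Assumption 4.1(v), (F1), Lemma B.3 and Step 1. For each fixed $v$, the element $\nu_n[\langle S,v\rangle\tilde S]-\mathcal Iv$ is also small. Indeed, with $S$ in place of $\tilde S$ it is $O_p(n^{-1/2})$ by (F1). This replacement costs $o_p(1)$ in the first component by Cauchy–Schwarz. In the second component, Lemmas B.1 and B.3 bound the cost by a constant times

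$$\nu_n\big[U^2|1/\hat p-1/p_0|+U^4|\hat a|\big]=O_p(\delta_n).$$

Taking $v=v_j$ and applying (8) gives

$$a_j=\nu_n[\langle S,v_j\rangle\,\lambda'\hat\eta]+o_p(1)(|a|+\|\lambda\|_*).$$

Hence $|a|\le O_p(1)\|\lambda\|_*$ uniformly in $\lambda$. Taking $v=v^*$, and using that $\tilde\Phi-\Phi$ is small, now gives

$$\big|\langle\tilde\Phi,M\lambda\rangle-\nu_n[\sigma\,\lambda'\hat\eta]\big|\le o_p(1)\|\lambda\|_*\quad\text{uniformly in }\lambda. \tag{9}$$

Write $v^*=(a^*,g^*)$. Let $\lambda_n=(a^*,\gamma_n)$, where $\gamma_n'\psi_{K_n}$ is the $\mathscr L_2$ projection of $g^*/(2h_0)$. Then $|\lambda_n|=O(1)$. Because $\mathscr W_{s,2}$ is dense in $\mathscr L_2$, Assumption 4.1(iv) and Lemma B.1 give $M\lambda_n\xrightarrow{p}v^*$. Thus $\nu_n[(\lambda_n'\hat\eta-\sigma)^2]=o_p(1)$.

For $\lambda=\hat\lambda^*-\lambda_n$, equations (3) and (9) imply

$$\|\lambda\|_*^2=\langle\tilde\Phi,M\lambda\rangle-\nu_n[(\lambda_n'\hat\eta)(\lambda'\hat\eta)]-n^{-1/2}\lambda_n'\lambda\le o_p(1)\|\lambda\|_* .$$

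It follows that $\nu_n[(\hat\lambda^{*\prime}\hat\eta-\sigma)^2]=o_p(1)$. Assumption 4.1(v) also gives $\nu_n[(\hat T-T_0)^2]=O_p(|\hat d|^2)=o_p(1)$. Therefore

$$\hat V_n^*=\nu_n[(\sigma+T_0-\tau_0)^2]+o_p(1)\xrightarrow{p}V.$$

Slutsky's theorem completes the proof. ∎

### B.3 Proof of Lemma B.1

*Lower bound on the likelihood.* By Assumption 4.4, $h_n=Q_{K_n}h_0/\|Q_{K_n}h_0\|_2$ eventually belongs to $\mathcal H_n$, and $\|h_n-h_0\|_2=o(n^{-1/2})$. Thus $|p_{\alpha_0,h_n}-p_0|=o(n^{-1/2})$ uniformly in $z$.

Define $u_n$ and $\chi_n$ like $u$ and $\chi$, with $p_{\alpha_0,h_n}$ in place of $\hat p$. Then $\nu_0[u_n]=0$ and $u_n^2+\chi_n\le o(n^{-1})U^2$. Optimality and the inequality $\log(1+x)\ge x/(1+x)$ give

$$\nu_n[\log(1+u)]\ge\nu_n[\log(1+u_n)]\ge\nu_n[u_n-\chi_n]=o_p(n^{-1}). \tag{10}$$

*Upper bound.* Let $q=d_W+d_X$. Cover $\mathcal A\times\mathcal B$ by $O(n^{1/32})$ disjoint cubes of side $n^{-1/(32q)}$. On each cube, $\kappa$ is within $O(Un^{-2})$ of its Taylor polynomial of degree $64q-1$ about the center. The coefficients of this polynomial are $O(U)$.

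Identify $(\alpha,h)\in\mathcal A\times\mathcal H$ with the product of the point mass at $\alpha$ and $h^2\,db$. On each cube, record the moments of this measure about the center of degree below $64q$, rounded to multiples of $n^{-3}$. These numbers lie in $[-1,1]$, so the number $N_n$ of possible records satisfies $\log N_n=O(n^{1/32}\log n)$. Two parameters with the same record have choice probabilities within $O(Un^{-2})$. Their values of $\log(p_{\alpha,h}+p_0)$ are then within $O(U^2n^{-2})$.

Fix a non-random representative of each record that occurs. For each representative, the product

$$\prod_{i=1}^n\frac{p_{\alpha,h}(Z_i)+p_0(Z_i)}{2p_0(Z_i)}$$

has mean one by (6). By Markov's inequality, the sum of these products is $O_p(N_n)$. Comparing $(\hat\alpha,\hat h)$ with its representative gives

$$\nu_n[\log(1+u/2)]\le\frac{\log N_n+O_p(1)}n=O_p(n^{-15/16}). \tag{11}$$

*The three rates.* By (7), (10), (11) and $\chi\ge0$, both $\nu_n[\log(1+u)]$ and $\nu_n[\log(1+\chi/4)]$ are $O_p(n^{-15/16})$. Moreover,

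$$\chi=\hat p/p_0+p_0/\hat p-2\lesssim U,\qquad\chi\le(4+\chi)\log(1+\chi/4).$$

By (5), $\nu_n[\chi]=O_p(n^{-13/16})=O_p(\delta_n^2)$.

The second rate follows from $0\le\log(1+u)-(1-p_0/\hat p)\le\chi$. The third follows from $|1/\hat p-1/p_0|\lesssim U\sqrt\chi$ and Cauchy–Schwarz.

*Consistency.* The set $\mathcal H$ is compact in $\|\cdot\|_\infty$, by (F3) and weak compactness of the Sobolev ball. Since $(\hat p-p_0)^2\le\chi$, (F2) gives $\nu_0[(\hat p-p_0)^2]=o_p(1)$.

The continuous function $\nu_0[(p_{\alpha,h}-p_0)^2]$ vanishes on the compact set $\mathcal A\times\mathcal H$ only where $\alpha=\alpha_0$ and $h^2=h_0^2$. Because $h_0>0$ and $\mathcal B$ is connected, this means $h=\pm h_0$. The convention $\int\hat h\ge0$ selects $h_0$. ∎

### B.4 Proof of Lemma B.2

On a box containing $\mathcal A\times\mathcal B$, define $D(\alpha,b)=\nu_n[\kappa_\alpha/\hat p]-1$. By (6),

$$D=\mu_n[\kappa/p_0]+\nu_n[\kappa(1/\hat p-1/p_0)].$$

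For every $m$, (F1), (5) and Lemma B.1 show that $D=O_p(\delta_n)$ in $\mathscr W_{m,2}$ of this box. By (F3), each derivative of $D$ is therefore uniformly $O_p(\delta_n)$. In particular, moving from $\hat\alpha$ to $\alpha_0$ changes $D$ and $\partial_\alpha D$ by $O_p(\delta_n|\hat a|)=o_p(r_n)$.

The first-order condition for $\hat\alpha$ is $\int\partial_\alpha D(\hat\alpha,b)\hat h^2=0$, which proves the second claim. For the first claim, it suffices to bound $\hat D=D(\hat\alpha,\cdot)$ in $\mathscr L_2$. Put $\epsilon_n=\delta_n^2+\delta_n|\hat a|$. The definition of $D$ and Lemma B.1 give

$$\int\hat D\hat h^2=0,\qquad\int\hat Dh_0^2=\nu_n[p_0/\hat p]-1+O_p(\delta_n|\hat a|)=O_p(\epsilon_n). \tag{12}$$

Suppose $v\in\operatorname{span}\psi_{K_n}$ satisfies $\|v\|_{s,2}\le C\int\hat hv$. For every $\varepsilon>0$,

$$\|\hat h+\varepsilon v\|_{s,2}\le C\int\hat h(\hat h+\varepsilon v)\le C\|\hat h+\varepsilon v\|_2 .$$

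Thus $(\hat h+\varepsilon v)/\|\hat h+\varepsilon v\|_2$ belongs to $\mathcal H_n$. The right derivative of the log-likelihood along this path at $\varepsilon=0$ cannot be positive, so

$$\int\hat D\hat hv\le0. \tag{13}$$

Take $v=Q_{K_n}h_0+c\,Q_{K_n}(g/\hat h)$, where $\|g\|_{s,2}\le1$. Assumption 4.4, Lemma B.1 and (F4) give

$$\|Q_{K_n}h_0\|_{s,2}\to\|h_0\|_{s,2}<C,\qquad\int\hat h\,Q_{K_n}h_0\xrightarrow{p}1,\qquad\|Q_{K_n}(g/\hat h)\|_{s,2}\lesssim\|g/\hat h\|_{s,2}\lesssim1 .$$

For a sufficiently small constant $c>0$, (13) therefore holds simultaneously for all such $g$, with probability tending to one. Removing the maps $Q_{K_n}$ changes its left side by $O_p(\delta_nK_n^{-s/d_X})=O_p(\epsilon_n)$, uniformly in $g$.

Let $L=\sup\{\int\hat Dg:\|g\|_{s,2}\le1\}$, which is finite. By (12), (13) and (F4),

$$
\begin{aligned}
cL&\le-\int\hat D\hat hh_0+O_p(\epsilon_n)=\frac12\int\hat D(\hat h-h_0)^2+O_p(\epsilon_n)\\
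&\le\frac L2\big\|(\hat h-h_0)^2\big\|_{s,2}+O_p(\epsilon_n)=o_p(1)L+O_p(\epsilon_n).
\end{aligned}
$$

Hence $L=O_p(\epsilon_n)$. Testing $\hat D$ against itself gives

$$\|\hat D\|_2^2\le L\|\hat D\|_{s,2}=O_p(\delta_n^3+\delta_n^2|\hat a|)=o_p(r_n^2).\qquad∎$$

### B.5 Proof of Lemma B.3

For $\xi\in\{k,\dot k\}$, put $R[\xi]=\mu_n\xi-\nu_0[\xi\langle S,\hat d\rangle]$. By (7),

$$\nu_n[\xi p_0/\hat p]-\nu_0\xi=R[\xi]-\mu_n[\xi\langle S,\hat d\rangle]-\nu_n[\xi(u-\langle S,\hat d\rangle)]+\nu_n[\xi\chi].$$

Each of the last three terms is $o_p(r_n)$ in $\mathscr L_2$:

- The first is $O_p(n^{-1/2})|\hat d|$, by (F1) applied to $\xi\otimes S$, whose Hilbert–Schmidt norm is $O(U^4)$.
- The second is $O_p(|\hat a||\hat d|)$, because Taylor's theorem and (5) give $|u-\langle S,\hat d\rangle|\lesssim U^2|\hat a||\hat d|$.
- The third is $O_p(n^{1/4}\delta_n^2)=o_p(n^{-1/2})$, by (5) and Lemma B.1.

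Since $\nu_0k=1$ and $\nu_0\dot k=0$, Lemma B.2 becomes

$$\|R[k]\|_2=o_p(r_n),\qquad\int R[\dot k]\hat h^2=o_p(r_n). \tag{14}$$

It remains to replace $\hat h^2$ by $h_0^2$. For either $\xi$, the definition of $R$ and $\|\hat g\|_2=o_p(1)$ give

$$\int R[\xi]\hat g=-\nu_0\Big[\int\xi\hat g\cdot\int k\hat g\Big]+o_p(r_n).$$

With $\xi=k$, this and (14) show that $\nu_0[(\int k\hat g)^2]=o_p(r_n)$. With $\xi=\dot k$, Assumption 4.3(iii) then shows that $\int R[\dot k]\hat g=o_p(r_n)$. Consequently,

$$\mu_nS-\mathcal I\hat d=\Big(\int R[\dot k]h_0^2,\ R[k]\Big)=o_p(r_n).$$

Finally, $\hat a_j=\langle v_j,\mathcal I\hat d\rangle=O_p(n^{-1/2})+o_p(r_n)$ for each $j$. Thus $r_n=O_p(n^{-1/2})$, and both claims follow. ∎

## C Verification of Example 4.1

*Identification.* Let $\Lambda$ be the logistic function. Alternative 1 has probability $\int\Lambda(w_1\alpha+x_1b)h^2$. This is independent of $w_1$ only if $\alpha=0$.

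Suppose next that $g\in\mathscr L_2$ and $\int\Lambda(xb)g(b)=0$ for almost all $x\in[0,1]$. Every odd derivative of $\Lambda(x)=(1+\tanh(x/2))/2$ is non-zero at the origin. Hence $\int b^{2m+1}g=0$ for all $m\ge0$. Polynomials in $b^2$ are dense in $C[1,2]$, so $g=0$. Taking $g=h^2-1$ proves identification.

The same argument shows that the self-adjoint operator $Bg=\nu_0[k\int kg]$ is injective. Its range is therefore dense.

*Assumptions 4.3 and 4.1(v).* Because $\alpha_0=0$, $W_1$ is independent of $(Y,X)$. The function $k$ depends only on $(Y,X)$, while $\dot k$ is $W_1$ times a function of $(Y,X)$. Thus $\nu_0[\dot k\otimes k]=0$, which proves the curvature bound.

It also shows that $\mathcal I$ is block diagonal, with blocks $\nu_0[(\int\dot k)^2]>0$ and $B$. For the integrand (4), $\Phi=(c,\,Bg-\tau_0)$. Since $B1=1$, the source condition holds, and $\Phi\ne0$ unless $t$ is constant. The function $Bg$ is smooth by (5), so Assumption 4.1(v) holds.

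*The sieve.* Let $Q_Kg$ be the natural cubic spline interpolant of $g$, and let $e=g-Q_Kg$. Since $e$ vanishes at the knots, integration by parts gives $\int e''(Q_Kg)''=0$. Hence $\|e''\|_2\le\|g''\|_2$. Both $e$ and $e'$ have a zero in each closed cell, so

$$\|e\|_2\le(K-1)^{-1}\|e'\|_2\le(K-1)^{-2}\|g''\|_2 .$$

Together with $Q_Kh_0=h_0$, this proves Assumptions 4.4 and 4.1(iv). The remaining conditions hold because the covariates are bounded, $\|h_0\|_{2,2}=1<C$, and $\sqrt nK_n^{-2}\to0$. ∎
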